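# DIMENSION-FREE SUPERLINEAR CONVERGENCE OF NONSMOOTH SCHUR–NEWTON METHODS WITHOUT A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration count of the damped nonsmooth Newton method of Gräser and Kornhuber for a class of saddle point problems with box constraints or logarithmic-type potentials. We assume that the Newton matrices are uniformly positive definite on the initial level set, that the primal matrix is spectrally equivalent to a weighted graph Laplacian, and that the singular values of the coupling decay like $j^{-\alpha}$. Then $\nu$ steps reduce the error by the factor $(c(\log\nu)^{-\alpha/2})^\nu$, with $c$ independent of dimension, data and obstacles. Neither a maximum principle nor nondegeneracy is needed. An example shows that only the power of the logarithm can be improved, so the worst-case count for a tolerance $\mathrm{tol}$ has the exact order $\log(1/\mathrm{tol})/\log\log\log(1/\mathrm{tol})$. For box constraints and exact directions, the first assumption alone gives termination after $O(n(1+\log\chi))$ steps. Here $n$ is the size of the primal matrix and $\chi^2$ is at most its condition number.

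## 1. Introduction

This paper concerns the speed of Newton iterations for

$$
u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad 
\begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$

The main case is $F=A+\partial I_K$, with a symmetric positive definite (s.p.d.) matrix $A$ and the indicator functional $I_K$ of a box. Discretized optimal control problems and Cahn–Hilliard equations with obstacle potential have this form. We also treat logarithmic potentials.

Gräser and Kornhuber [6] eliminate $u$ and apply a damped nonsmooth Newton method to the resulting Schur complement. Their Theorems 4.1–4.3 give global convergence, a linear rate if all Newton matrices are s.p.d., and finite termination for nondegenerate problems. No bound on the termination time is given. Superlinear convergence is obtained only in a neighborhood where a single step is already exact. In the remark following their Theorem 4.2, they ask for a domain of superlinear convergence that does not depend on the dimension. The method was later extended to logarithmic potentials and several components [7].

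Related results come from semismoothness in function space. For control constraints, where the nonlinearity acts pointwise, Hintermüller and Ulbrich [8] obtain local mesh-independent linear rates under strict complementarity. Damped dual Newton methods for such problems converge globally and, asymptotically, superlinearly [9, 14]. Christof and Wachsmuth [1, 2] prove Newton differentiability of solution maps of scalar obstacle problems. Their argument starts from pointwise convexity, a consequence of the maximum principle, and does not provide a rate that is uniform in the data. In finite dimensions, termination with exact line search is known for strongly convex piecewise quadratic functions [12], and singular Newton matrices are treated in [3].

We answer the question from [6] by an algebraic theorem for the original iteration, with first trial step one and Armijo parameter below $1/2$. The Newton matrices must be positive definite on the initial level set. The matrix $A$ need only be *spectrally equivalent* to a graph Laplacian. This admits arbitrary shape-regular meshes, anisotropic coefficients, bounded nonlocal terms and elliptic systems with componentwise bounds, for all of which the maximum principle can fail. There are three main results.

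* For each $\theta\in(0,1)$, all but $N(\theta)$ exact steps are undamped and reduce the error by the factor $\theta$ (Theorem 4.1). The problem enters $N(\theta)$ only through two spectral equivalence constants and the singular values $\sigma_j$ of the coupling. If $\sigma_j\lesssim j^{-\alpha}$, the rate $(c(\log\nu)^{-\alpha/2})^\nu$ follows.
* For box constraints and any s.p.d. $A$, the exact iteration terminates within an explicit number of steps, whether or not the problem is degenerate (Theorem 4.2).
* The iteration count implied by Theorem 4.1 is optimal for this method on this class, up to a constant factor (Theorem 5.1). The dependence on the spectral equivalence constant and the factor $n$ in the termination bound cannot be removed (Proposition 5.1).

The idea is to count the scales on which the Newton remainder is large, instead of estimating it on each scale. All difference quotients of $F^{-1}$ in a fixed direction can be covered by a dimension-free number of small balls. Moreover, if many well-separated scales produce nearly the same difference quotient, then the remainder is small on one of them.

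Section 2 introduces the method and reduces its analysis to the remainder. The counting argument occupies Section 3. Sections 4 and 5 contain the upper and lower bounds, and Section 6 verifies the assumptions for the two model problems of [6].

## 2. The Schur–Newton iteration

**2.1. Assumptions and notation.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean product, $(x,y)_A=\langle Ax,y\rangle$, and $\|\cdot\|_A$ for the induced norm. Symmetric matrices are ordered as quadratic forms, vectors componentwise. Let $-\infty\le a_i<b_i\le\infty$.

**(A1)** $A$ is s.p.d., and $F=\partial\varphi$ is of one of two types.

* **(a)** $\varphi(u)=\frac12\|u\|_A^2+I_K(u)$ with $K=\{a\le u\le b\}$.
* **(b)** $\varphi(u)=\frac12\|u\|_A^2+\sum_i\varphi_i(u_i)$. Each $\varphi_i$ is convex, lower semicontinuous, $C^2$ on $(a_i,b_i)$ and infinite outside $[a_i,b_i]$. At finite endpoints $|\varphi_i'|\to\infty$, and the sublevel sets of $\varphi_i''$ are intervals.

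Put $u(w)=F^{-1}(f-B^Tw)$. By [6, Section 2.2], for symmetric positive semidefinite $C$ the problem (1.1) is equivalent to minimizing the convex function

$$
h(w)=\varphi^*(f-B^Tw)+\tfrac12\langle Cw,w\rangle+\langle g,w\rangle,\qquad H(w):=\nabla h(w)=-Bu(w)+Cw+g .
$$

In case (a), an index $i$ is *active* at $u$ if $u_i\in\{a_i,b_i\}$. Let $V(u)$ be the space of vectors vanishing at the active indices, and $\Pi(u)$ the $A$-orthogonal projection onto $V(u)$. The Newton matrix of [6] is

$$
S(w)=B\,\Pi(u(w))A^{-1}B^T+C .
$$

The points $w$ with given active components form a convex set on which $H$ is affine with linear part $S(w)$ [6, Lemma 4.1]. In case (b), we set $S(w)=H'(w)=B(A+\operatorname{diag}\varphi_i''(u_i(w)))^{-1}B^T+C$.

Let $w^0$ be the initial iterate. The remaining conditions are as follows.

**(A2)** $C$ is symmetric positive semidefinite, $H(w^*)=0$, and $M$ is an s.p.d. matrix with $BA^{-1}B^T+C\le M$.

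**(A3)** There is $\gamma\in(0,1]$ such that $S(w)\ge\gamma M$ whenever $h(w)\le h(w^0)$.

**(A4)** There is $\kappa\ge1$ such that $\kappa^{-1}L\le A\le L$ for a symmetric matrix $L$ of the form

$$
\|v\|_L^2=\sum_{0\le i<i'\le n}\omega_{ii'}(v_i-v_{i'})^2,\qquad \omega_{ii'}\ge0,\quad v_0:=0. \tag{2.1}
$$

We denote by $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$ the square roots of the eigenvalues of $M^{-1}BA^{-1}B^T$.

Under the hypothesis of [6, Theorem 4.1] that all $S(w)$ are s.p.d., condition (A3) holds with one $\gamma$ for every $w^0$. Condition (A4) always holds with $\kappa=\operatorname{cond}(A)$. Thus no problem covered by that theorem is excluded. The point is that $\gamma$ and $\kappa$ stay under control when a mesh is refined.

**2.2. The algorithm.** Let $S_\nu=S(w^\nu)$ and $d^\nu=-S_\nu^{-1}H(w^\nu)$. As long as $H(w^\nu)\ne0$, we set

$$
w^{\nu+1}=w^\nu+\rho^\nu\tilde d^\nu,\qquad \|\tilde d^\nu-d^\nu\|_{S_\nu}\le\eta_\nu\|d^\nu\|_{S_\nu},\qquad 0\le\eta_\nu\le\tfrac12 . \tag{2.2}
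$$

For fixed $\beta\in(0,1)$ and $\delta\in(0,\frac12)$, the step size $\rho^\nu$ is the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ with

$$
h(w^\nu+\rho\tilde d^\nu)\le h(w^\nu)+\delta\rho\langle H(w^\nu),\tilde d^\nu\rangle .
$$

The iteration is called *exact* if all $\eta_\nu$ vanish.

For $t>0$ with $t\ge\|w-w^*\|_M$, define the *defect*

$$
D(w,t)=\max\left\{\frac{\|S(w)(w-w^*)-H(w)\|_{M^{-1}}}{t},\ \frac{|\langle H(w),w-w^*\rangle-2(h(w)-h(w^*))|}{t^2}\right\}.
$$

We also put

$$
t_\nu=\Big(\tfrac2\gamma\big(h(w^\nu)-h(w^*)\big)\Big)^{1/2},\qquad q=\big(1-\tfrac29\delta\beta\gamma^2\big)^{1/2},\qquad \varepsilon_0=\tfrac13(1-2\delta)\gamma^2 ,
$$

and $D_\nu=D(w^\nu,t_\nu)$. The first lemma is a quantitative form of standard arguments (cf. [4] and [6, Section 3]).

**Lemma 2.1.** *Assume (A1)–(A3). Then*

$$
\sqrt\gamma\,t_\nu\le\|w^\nu-w^*\|_M\le t_\nu,\qquad t_{\nu+1}\le q\,t_\nu . \tag{2.3}
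$$

*If $\theta:=(D_\nu+\eta_\nu)/\varepsilon_0\le1$, then $\rho^\nu=1$, $t_{\nu+1}\le\theta t_\nu$, and $\|w^{\nu+1}-w^*\|_M\le\theta\|w^\nu-w^*\|_M$.*

*Proof.* Along a segment, the derivative of $H$ is given by $S(w)$ except at finitely many points. Since $0\le S(w)\le M$, integration gives

$$
h(w+d)\le h(w)+\langle H(w),d\rangle+\tfrac12\|d\|_M^2,\qquad \|H(w)\|_{M^{-1}}\le\|w-w^*\|_M . \tag{2.4}
$$

On the convex level set in (A3), it also gives

$$
\tfrac\gamma2\|w-w^*\|_M^2\le h(w)-h(w^*)\le\tfrac1{2\gamma}\|H(w)\|_{M^{-1}}^2 . \tag{2.5}
$$

The first part of (2.3) follows.

We drop the index $\nu$ and put $\Delta=\|d\|_S$, so that $\|H\|_{M^{-1}}\le\Delta\le t/\sqrt\gamma$. From (2.2) we get $-\langle H,\tilde d\rangle\ge\Delta^2/2$ and $\|\tilde d\|_M^2\le9\Delta^2/(4\gamma)$. By (2.4), every $\rho\le2\gamma/9$ passes the Armijo test. Hence $h$ decreases by at least $\delta\beta\gamma\Delta^2/9$, and (2.5) yields $t_{\nu+1}\le qt_\nu$.

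The error after a full step is

$$
x=S^{-1}\big(S(w-w^*)-H\big)+\tilde d-d .
$$

Thus $\|x\|_M\le\xi t$ with $\xi=(D+\eta)/\gamma$. If $\theta\le1$, then $D\le\xi\le(1-2\delta)\gamma/3$. Using $\tilde d=x-(w-w^*)$, we find

$$
h(w+\tilde d)-h(w)-\delta\langle H,\tilde d\rangle\le t^2\big(\tfrac12\xi^2-\tfrac12\gamma+\delta(\gamma+D)+\delta\xi\big)\le t^2\big(\tfrac32\xi-(\tfrac12-\delta)\gamma\big)\le0 .
$$

So the full step is accepted. Both contraction estimates follow from (2.3) and $\xi/\sqrt\gamma\le\theta$. ∎

**2.3. Difference quotients.** Assume (A1a) and (A2). Let $y^*=f-B^Tw^*$ and $\lambda^*=y^*-Au^*$. For $t>0$ and $e\in\mathbb R^n$, put $y=y^*+tAe$, $u=F^{-1}(y)$, $\lambda=y-Au\in\partial I_K(u)$, and

$$
z(t,e)=\frac{u-u^*}{t},\qquad \zeta(t,e)=e-z(t,e)=\frac{A^{-1}(\lambda-\lambda^*)}{t}.
$$

For the same $t$ and two directions $e,e'$, monotonicity of $\partial I_K$ gives

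$$
\|z-z'\|_A^2+\|\zeta-\zeta'\|_A^2\le\|e-e'\|_A^2 . \tag{2.6}
$$

In particular, $\|z\|_A^2+\|\zeta\|_A^2\le\|e\|_A^2$. With $\Pi=\Pi(u)$, the scaled Newton remainder of $F^{-1}$ is

$$
r(t,e)=z-\Pi e=(I-\Pi)z-\Pi\zeta . \tag{2.7}
$$

**Lemma 2.2.** *Let $t\ge\|w-w^*\|_M$ and $e=-A^{-1}B^T(w-w^*)/t$. Then $D(w,t)\le\|r(t,e)\|_A\le\|e\|_A\le\sigma_1$.*

*Proof.* The last two inequalities follow from the orthogonal splitting (2.7), from (2.6), and from the definition of $\sigma_1$. The identity $S(w)(w-w^*)-H(w)=tBr$ bounds the first entry of $D$. For the second, we use $\varphi^*(y)=\frac12\|u\|_A^2+\langle\lambda,u\rangle$ and $H(w^*)=0$ to get

$$
\langle H(w),w-w^*\rangle-2(h(w)-h(w^*))=-\langle\lambda+\lambda^*,u-u^*\rangle .
$$

Since $\langle\lambda,u-u^*\rangle\ge0\ge\langle\lambda^*,u-u^*\rangle$, the modulus of this expression is at most

$$
\langle\lambda-\lambda^*,u-u^*\rangle=t^2(\zeta,z)_A=t^2\big(r,(I-\Pi)\zeta-\Pi z\big)_A\le t^2\|r\|_A .\qquad∎
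$$

## 3. Scales with a large remainder

In Sections 3.1 and 3.2 we assume (A1a), (A2) and (A4).

**3.1. Uniform compactness.** The quotient $z(t,e)$ minimizes $\frac12\|z-e\|_A^2+\Phi_t(z)$, where

$$
\Phi_t(z)=t^{-1}\langle|\lambda^*|,|z|\rangle+I_K(u^*+tz).
$$

Absolute values are componentwise, and we have used that $\lambda_i^*z_i\le0$ for feasible $z$. We first replace $A$ by $L$ and study

$$
P_tx=\arg\min_z\ \tfrac12\|z-x\|_L^2+\Phi_t(z).
$$

The map $P_t$ is nonexpansive in $\|\cdot\|_L$, and $P_t0=0$. The next proof uses Topkis's observation [13] that partial minimization preserves submodularity.

**Lemma 3.1.** *For all $x\in\mathbb R^n$ and $t_0>\dots>t_k>0$,*

$$
\sum_{j=1}^k\|P_{t_j}x-P_{t_{j-1}}x\|_L^2\le16\|x\|_L^2 .
$$

*Proof.* Write $z^\pm=\max\{\pm z,0\}$. For $p\in(0,\infty)^4$, let

$$
J(z,p)=\tfrac12\|z-x\|_L^2+p_1\langle|\lambda^*|,z^+\rangle+p_2\langle|\lambda^*|,z^-\rangle
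$$

if $p_3(a-u^*)\le z\le p_4(b-u^*)$, and $J(z,p)=\infty$ otherwise. Denote the minimizer by $z_p$ and the minimum by $v(p)\in[0,\frac12\|x\|_L^2]$. Then $P_tx=z_p$ for $p=(1,1,1,1)/t$.

The function $J$, and hence $v$, is monotone in each $p_i$. If $p$ and $p'$ differ in one coordinate, one of the two functionals dominates the other. Strong convexity of the smaller one gives

$$
\|z_p-z_{p'}\|_L^2\le2|v(p)-v(p')| . \tag{3.1}
$$

Order $z,p_2,p_4$ naturally and $p_1,p_3$ in reverse. With the corresponding lattice operations,

$$
J(z\vee z',p\vee p')+J(z\wedge z',p\wedge p')\le J(z,p)+J(z',p').
$$

Indeed, the constraints define a sublattice, and the term linear in $z$ contributes equally to both sides. For each summand of (2.1), and for $p_1z_i^+$ and $p_2z_i^-$, the claim is the rearrangement inequality for two pairs of numbers. Choosing $z=z_p$ and $z'=z_{p'}$ shows that $v(p\vee p')+v(p\wedge p')\le v(p)+v(p')$.

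Let $s_j=1/t_j$. Move from $(s_{j-1},\dots,s_{j-1})$ to $(s_j,\dots,s_j)$ one coordinate at a time, and consider the $k$ moves of a fixed coordinate. The associated increments of $v$ have one sign. By submodularity, their moduli are monotone in each of the other three coordinates, in a direction independent of $j$. They are therefore all maximized at the same corner of $[s_0,s_k]^3$. At that corner they telescope, with sum at most $\frac12\|x\|_L^2$.

By (3.1), the squared changes of $z_p$ over all $4k$ moves sum to at most $4\|x\|_L^2$. The Cauchy–Schwarz inequality for each group of four moves completes the proof. ∎

We return from $L$ to $A$ by the classical contraction argument for variational inequalities [10].

**Lemma 3.2.** *Let $\|e\|_A\le1$ and $0<\varepsilon\le1$. The set $\{z(t,e):t>0\}$ is covered by at most*

$$
Q(\varepsilon)=\big(1+64\kappa^4\varepsilon^{-2}\big)^{\lceil\kappa\log(2\kappa/\varepsilon)\rceil}
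$$

*closed $\|\cdot\|_A$-balls of radius $\varepsilon$.*

*Proof.* We work in $\|\cdot\|_L\ge\|\cdot\|_A$. The affine map $Gz=z+L^{-1}A(e-z)$ is a contraction with factor $1-1/\kappa$. Since $\|L^{-1}Ae\|_L\le1$, it maps the ball of radius $\kappa$ into itself. Both properties pass to $P_tG$, whose fixed point is $z(t,e)$.

Let $\varepsilon'=\varepsilon/(2\kappa)$. For $\|z\|_L\le\kappa$, Lemma 3.1 shows that an $\varepsilon'$-separated subset of $\{P_tGz:t>0\}$ has at most $1+16\kappa^2/\varepsilon'^2$ elements. A maximal such subset is an $\varepsilon'$-net.

Put $Z_0=\{0\}$, and let $Z_{l+1}$ be the union of these nets over $z\in Z_l$. Then, for every $t$,

$$
\operatorname{dist}(z(t,e),Z_{l+1})\le(1-1/\kappa)\operatorname{dist}(z(t,e),Z_l)+\varepsilon' .
$$

Hence $\operatorname{dist}(z(t,e),Z_l)\le\kappa\exp(-l/\kappa)+\varepsilon/2$. Take $l=\lceil\kappa\log(2\kappa/\varepsilon)\rceil$. ∎

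**3.2. Clusters of difference quotients.** The next lemma turns compactness into a bound for the remainder.

**Lemma 3.3.** *Let $k\ge4$, let $t_1,\dots,t_k>0$ satisfy $t_{j+1}\le t_j/2$, and let $\|e_j\|_A\le1$. Denote by $z_j,\zeta_j,r_j$ the quantities associated with $(t_j,e_j)$. If*

$$
\|z_j-z_1\|_A\le1/k,\qquad\|\zeta_j-\zeta_1\|_A\le1/k\qquad(1\le j\le k),
$$

*then $\|r_j\|_A\le20\sqrt{\kappa/k}$ for some $j$.*

*Proof.* We use $u_j,\lambda_j,V_j,\Pi_j$ in the same way, abbreviate $z=z_1$ and $\zeta=\zeta_1$, and write $v(i)$ for the components of a vector $v$. Note that $(t_j+t_l)/|t_j-t_l|\le3$ for $j\ne l$. The two parts of (2.7) are treated separately.

*Step 1: active indices.* For $j\neq l$, let

$$
s_{jl}=z-\frac{u_j-u_l}{t_j-t_l}=\frac{t_j(z-z_j)-t_l(z-z_l)}{t_j-t_l},\qquad\text{so that}\quad\|s_{jl}\|_A\le\frac3k .
$$

For $1<j<k$, define componentwise

$$
\underline s_j=\min\Big\{\max_{l<j}s_{jl},\max_{l>j}s_{jl}\Big\},\qquad 
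\overline s_j=\max\Big\{\min_{l<j}s_{jl},\min_{l>j}s_{jl}\Big\},\qquad 
x_j=\max\{\underline s_j,\min\{z,\overline s_j\}\}.
$$

Fix a component $i$ and consider the lines $\ell_j(s)=u_j(i)+t_j(s-z(i))$. They satisfy

$$
\ell_j(s)-\ell_l(s)=(t_j-t_l)(s-s_{jl}(i)). \tag{3.2}
$$

If $i$ is active at $u_j$, then $\ell_j(z(i))=u_j(i)$ is minimal or maximal among the values $\ell_l(z(i))=u_l(i)$. By (3.2), $z(i)$ then weakly separates the group $\{s_{jl}(i)\}_{l<j}$ from the group $\{s_{jl}(i)\}_{l>j}$. Thus $\underline s_j(i)\le z(i)\le\overline s_j(i)$ and $x_j(i)=z(i)$. This shows that $z-x_j\in V_j$.

Next, a point $s$ of the possibly empty interval $I_j(i)=(\underline s_j(i),\overline s_j(i))$ lies strictly above one group and strictly below the other. By (3.2), $\ell_j(s)$ is then the strict minimum or the strict maximum of all $\ell_l(s)$. Consequently, each real number belongs to at most two of the intervals $I_j(i)$.

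Take a pair of indices in (2.1), labeled $i,i'$ with $i\ne0$. All vectors have zero component at the index $0$. If $Z$ is the segment between $z(i)$ and $z(i')$, then

$$
|x_j(i)-x_j(i')|\le|I_j(i)\cap Z|+\max_{l\ne j}|s_{jl}(i)-s_{jl}(i')| .
$$

The first term accounts for the change of $z$, the second for the change of $\underline s_j$ and $\overline s_j$. The overlap bound gives $\sum_j|I_j(i)\cap Z|^2\le2|Z|^2$. Squaring and summing with the weights $\omega_{ii'}$, we obtain

$$
\sum_{1<j<k}\|(I-\Pi_j)z\|_A^2\le\sum_{1<j<k}\|x_j\|_L^2\le4\|z\|_L^2+2\sum_{j\ne l}\|s_{jl}\|_L^2\le22\kappa . \tag{3.3}
$$

*Step 2: inactive indices.* The multiplier $\lambda_j$ vanishes at the inactive indices of $u_j$. For $j\ne l$ and $v\in V_j\cap V_l$, we therefore have $(t_j\zeta_j-t_l\zeta_l,v)_A=\langle\lambda_j-\lambda_l,v\rangle=0$. It follows that

$$
|(\zeta,v)_A|\le\tfrac3k\|v\|_A\qquad\forall v\in V_j\cap V_l . \tag{3.4}
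$$

For $0\ne x\in\mathbb R^k$, let $\pi(x)=(x_l^2/|x|^2)_l$. In Euclidean norms, $|\pi(x)|\le1$ and $\|\pi'(x)\|\le2/|x|$. Hence the maps $x\mapsto x\otimes\pi(x)$ and $x\mapsto\langle x,\pi(x)\rangle$, extended by zero at the origin, are Lipschitz continuous with constant $3$.

Let $v_j=\Pi_j\zeta$ and $\Sigma=\sum_j\|v_j\|_A^2$. Define $v_{jl}=v_j\,\pi_l(v_1,\dots,v_k)$ componentwise, with value zero where all $v_j$ vanish. Then $v_{jl}\in V_j\cap V_l$ and $\sum_lv_{jl}=v_j$. Applying the Lipschitz bounds to each term of (2.1) gives

$$
\sum_{j,l}\|v_{jl}\|_L^2\le9\kappa\Sigma,\qquad\Big\|\sum_jv_{jj}\Big\|_L^2\le9\kappa\Sigma .
$$

With (3.4) and the Cauchy–Schwarz inequality,

$$
\Sigma=\sum_j(\zeta,v_j)_A=\Big(\zeta,\sum_jv_{jj}\Big)_A+\sum_{j\ne l}(\zeta,v_{jl})_A\le3\sqrt{\kappa\Sigma}+\tfrac3k\cdot k\cdot3\sqrt{\kappa\Sigma}.
$$

Thus $\Sigma\le144\kappa$.

*Step 3: conclusion.* By this bound and (3.3), some $1<j<k$ satisfies

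$$
\|(I-\Pi_j)z-\Pi_j\zeta\|_A^2\le\frac{166\kappa}{k-2}\le\frac{332\kappa}k .
$$

Replacing $z,\zeta$ by $z_j,\zeta_j$ changes the norm by at most $2/k\le\sqrt{\kappa/k}$. ∎

**3.3. The counting estimate.** The bounds obtained so far do not involve $n$. This allows us to include case (A1b) by adding unknowns.

**Proposition 3.1.** *Assume (A1), (A2) and (A4). Let $k\ge4$ be an integer and $0<q<1$. Let $(w^\nu,t_\nu)$ be any sequence with $\|w^\nu-w^*\|_M\le t_\nu$ and $0<t_{\nu+1}\le qt_\nu$. Then $D(w^\nu,t_\nu)>20\sqrt{\kappa/k}$ holds for at most*

$$
k\,\Big\lceil\frac{\log2}{\log(1/q)}\Big\rceil\,Q\Big(\frac1{4k}\Big)\prod_{j=1}^m\max\{1,24k\sigma_j\} \tag{3.5}
$$

*indices $\nu$.*

*Proof. Case (A1a).* Let $\varepsilon=1/(4k)$. The directions $e_\nu$ from Lemma 2.2 lie in an ellipsoid $E$ with semiaxes $\sigma_j$ with respect to $\|\cdot\|_A$. Let $E'\subset E$ be its projection onto the axes with $\sigma_j>\varepsilon/2$. A maximal $\varepsilon/2$-separated subset of $E'$ is an $\varepsilon$-net of $E$. Within the span of $E'$, the open balls of radius $\varepsilon/4$ around its points are disjoint and contained in $\frac32E'$. Comparing volumes, the net has at most $\prod_j\max\{1,6\sigma_j/\varepsilon\}$ points.

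Assign three labels to each $\nu$:

* its residue modulo $\lceil\log2/\log(1/q)\rceil$;
* a net point $\bar e$ within $\varepsilon$ of $e_\nu$;
* a center $\bar z$ within $\varepsilon$ of $z(t_\nu,\bar e)$, taken from the covering of Lemma 3.2 for $\bar e$.

By (2.6), $z(t_\nu,e_\nu)$ and $\zeta(t_\nu,e_\nu)$ lie within $2\varepsilon$ of $\bar z$ and $\bar e-\bar z$, respectively. Any $k$ indices with equal labels therefore satisfy the hypotheses of Lemma 3.3. By Lemma 2.2, their defects cannot all exceed $20\sqrt{\kappa/k}$. This proves (3.5).

*Case (A1b).* It suffices to consider finite sequences. Choose compact intervals $J_i\subset(a_i,b_i)$ whose interiors contain $u_i^*$ and all $u_i(w^\nu)$. For $p\in\mathbb N$ and integers $1\le l\le p\max_{J_i}\varphi_i''$, the set

$$
O_{il}=\{s\in\operatorname{int}J_i:\varphi_i''(s)<l/p\}
$$

is an open interval. If it is empty, replace it by a nonempty open interval disjoint from $J_i$. Each $s\in\operatorname{int}J_i$ then lies outside exactly $\lfloor p\varphi_i''(s)\rfloor$ of the intervals $O_{il}$. After addition of suitable affine functions, the functions

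$$
\psi_i(s)=\frac1{2p}\sum_l\operatorname{dist}(s,O_{il})^2
$$

therefore converge to $\varphi_i$ in $C^1(J_i)$ as $p\to\infty$.

Consider the problem of type (A1a) with unconstrained unknowns $u_i$, further unknowns $v_{il}\in\overline{O_{il}}$, coupling matrix $(B,0)$, and quadratic form

$$
\|u\|_A^2+p^{-1}\sum_{i,l}(u_i-v_{il})^2 .
$$

The linear parts of the affine corrections are absorbed into $f$. Adding the same sum to $\|u\|_L^2$ shows that (A4) holds with the same $\kappa$. The matrix $BA^{-1}B^T$ is unchanged, and so are the $\sigma_j$.

Minimization over $v$ gives the original problem with $\psi_i$ in place of $\varphi_i$. Mark its quantities with an index $p$. At each of the points $w^*,w^\nu$, strong monotonicity yields $u_p(w)\to u(w)$. Hence $H_p(w)\to H(w)$ and, up to a constant, $h_p(w)\to h(w)$. The unknown $v_{il}$ is inactive precisely when $u_{p,i}\in O_{il}$. Eliminating these unknowns gives, for large $p$,

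$$
S_p(w)=B\Big(A+\operatorname{diag}\big(\lfloor p\varphi_i''(u_{p,i})\rfloor/p\big)\Big)^{-1}B^T+C\ \longrightarrow\ S(w).
$$

Finally, subtract $H_p(w^*)\to0$ from $g$, so that $w^*$ solves each approximate problem. The defects then converge to $D(w^\nu,t_\nu)$. Strict inequalities persist for large $p$, so the first case proves the claim. ∎

## 4. Convergence results

**4.1. Superlinear convergence.** We can now state the main theorem.

**Theorem 4.1.** *Assume (A1)–(A4). There is $c=c(\gamma,\kappa,\beta,\delta)$ with the following property. For every $\theta\in(0,1)$, all but at most*

$$
N(\theta)=\exp\big(c\log^2(2/\theta)\big)\prod_{j=1}^m\max\{1,c\,\sigma_j\theta^{-2}\}
$$

*of those steps of (2.2) for which $\eta_\nu\le\varepsilon_0\theta/2$ satisfy*

$$
\rho^\nu=1,\qquad\|w^{\nu+1}-w^*\|_M\le\theta\,\|w^\nu-w^*\|_M . \tag{4.1}
$$

*If, in addition, $\sigma_j\le c_0j^{-\alpha}$ and $\eta_\nu\le c_0/(\nu+1)$ for some $c_0,\alpha>0$ and all $j,\nu$, then*

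$$
\|w^\nu-w^*\|_M\le\left(\frac{c_1}{(\log\nu)^{\alpha/2}}\right)^{\nu}\|w^0-w^*\|_M\qquad\forall\nu\ge2, \tag{4.2}
$$

*where $c_1$ depends only on $\gamma,\kappa,\beta,\delta,c_0,\alpha$.*

*Proof.* By (2.3), Proposition 3.1 applies to the iterates. Take $k=\lceil1600\kappa/(\varepsilon_0\theta)^2\rceil$. Then (3.5) is at most $N(\theta)$ for suitable $c$, and $D_\nu\le\varepsilon_0\theta/2$ for all remaining indices. If also $\eta_\nu\le\varepsilon_0\theta/2$, Lemma 2.1 gives (4.1) and $t_{\nu+1}\le\theta t_\nu$.

For (4.2), observe that for $x>0$

$$
\prod_{j\ge1}\max\{1,(x/j)^\alpha\}=\max_{l\ge0}\,(x^l/l!)^\alpha\le\exp(\alpha x).
$$

Moreover, at most $2c_0/(\varepsilon_0\theta)$ steps have $\eta_\nu>\varepsilon_0\theta/2$. Hence the inequality $t_{l+1}\le\theta t_l$ fails for at most $\exp(c_2\theta^{-2/\alpha})$ indices $l$, with $c_2$ depending only on the listed parameters.

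Given $\nu\ge2$, choose $\theta=(2c_2/\log\nu)^{\alpha/2}$. If $\theta\ge1$, then $t_\nu\le\theta^\nu t_0$ trivially. Otherwise there are at most $\sqrt\nu$ exceptional steps, and $t_\nu\le\theta^{\nu-\sqrt\nu}t_0$. Since $\theta^{-1/\sqrt\nu}$ is bounded uniformly in $\nu$, the estimate (4.2) follows from (2.3). ∎

By (4.2), the relative error falls below $\mathrm{tol}$ after

$$
O\left(\frac{\log(1/\mathrm{tol})}{\log\log\log(1/\mathrm{tol})}\right) \tag{4.3}
$$

steps as $\mathrm{tol}\to0$. For fixed $\gamma,\kappa,\beta,\delta,c_0,\alpha$, this bound is uniform in $n$, $m$, $f$, $g$, $w^0$ and the obstacles or potentials. If $S(w)\ge\gamma M$ for all $w$, the domain of superlinear convergence in the sense of (4.2) is all of $\mathbb R^m$. The primal error is controlled as well, because $\|u(w)-u^*\|_A\le\|w-w^*\|_M$.

**4.2. Finite termination.** The next result needs neither (A4) nor any decay of the $\sigma_j$. Let

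$$
\chi=\max_i\big(A_{ii}(A^{-1})_{ii}\big)^{1/2},\qquad 1\le\chi^2\le\operatorname{cond}(A).
$$

For diagonal $A$ we have $\chi=1$. The proof charges iterations to individual constraints, in the spirit of Ye's analysis of policy iteration [15].

**Theorem 4.2.** *Assume (A1a), (A2) and (A3). The exact iteration reaches $w^*$ after at most $c\,n(1+\log\chi)$ steps, where $c=c(\gamma,\beta,\delta)$.*

*Proof.* Call the finite positive numbers among

$$
\frac{u_i^*-a_i}{\sqrt{(A^{-1})_{ii}}},\qquad\frac{b_i-u_i^*}{\sqrt{(A^{-1})_{ii}}},\qquad\frac{|\lambda_i^*|}{\sqrt{A_{ii}}}\qquad(1\le i\le n)
$$

*thresholds*. By complementarity there are at most $2n$ of them, counted with multiplicity. Let $R(t)$ be the sum of the thresholds not exceeding $t$.

Consider the situation of Lemma 2.2. The map $I-\Pi$ annihilates the unit vectors with inactive index, and $\Pi A^{-1}$ annihilates those with active index. Hence (2.7) gives

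$$
t\|r\|_A\le\sum_{i\text{ active}}|u_i-u_i^*|\sqrt{A_{ii}}+\sum_{i\text{ inactive}}|\lambda_i-\lambda_i^*|\sqrt{(A^{-1})_{ii}} .
$$

We have $u_i\in\{a_i,b_i\}$ in the first sum and $\lambda_i=0$ in the second. By (2.6), $|u_i-u_i^*|\le t\sqrt{(A^{-1})_{ii}}$ and $|\lambda_i-\lambda_i^*|\le t\sqrt{A_{ii}}$. So each nonzero summand is at most $\chi$ times a threshold not exceeding $t$, and $t\|r\|_A\le\chi R(t)$.

Lemma 2.1 gives $t_{\nu+1}\le D_\nu t_\nu/\varepsilon_0$ if $D_\nu\le\varepsilon_0$, and this inequality is trivial otherwise. Set $t_l=0$ after termination, and let $n_l$ be the number of thresholds in $(t_{l+1},t_l]$. Then $\sum_ln_l\le2n$ and

$$
t_{\nu+1}\le\frac{\chi}{\varepsilon_0}R(t_\nu)\le\frac\chi{\varepsilon_0}\sum_{l\ge\nu}n_lt_l . \tag{4.4}
$$

Let $s=\lceil\log(\chi/\varepsilon_0)/\log(1/q)\rceil$. At most $2n(s+1)$ indices $\nu$ have $n_\nu+\dots+n_{\nu+s}>0$. For any other $\nu$ with $t_{\nu+1}>0$, insert $t_l\le q^{l-\nu-1}t_{\nu+1}$ into (4.4) to obtain

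$$
1\le\sum_{l>\nu+s}n_l\,q^{\,l-\nu-s-1}.
$$

Summing over these $\nu$ shows that there are at most $2n/(1-q)$ of them. The iteration therefore stops after at most $1+2n\big(s+1+(1-q)^{-1}\big)$ steps. ∎

## 5. Lower bounds

**5.1. Optimality of the iteration count.** We construct a problem on which the iterates run through $N$ prescribed directions in a space of dimension $O(\log N)$. In this section $|\cdot|$ is the Euclidean norm. The following lemma adapts the Hermite expansion argument used for neural tangent kernels (cf. [11]).

**Lemma 5.1.** *Let $N\ge2$, let $x_0,\dots,x_{N-1}\in\mathbb R^m$ be unit vectors with $|\langle x_j,x_l\rangle|\le\frac23$ for $j\ne l$, and let $\omega$ be a standard Gaussian vector. Then*

$$
\mathbb E\Big(\sum_j\mathbf 1_{\langle\omega,x_j\rangle>0}\langle\omega,y_j\rangle\Big)^2\ge\vartheta^2\sum_j|y_j|^2\qquad\forall y_j\in\mathbb R^m,
$$

*where $\vartheta^2=c(\log N)^{-3}$ with an absolute constant $c>0$.*

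*Proof.* For even $k\ge2$, the $k$-th coefficient $b_k$ of $s\mapsto s^+$ in the orthonormal Hermite basis satisfies

$$
b_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\ge\frac1{2\pi k^3}.
$$

The Hermite polynomials of total degree $k$ in $\omega$ span a space isometric to the symmetric $k$-tensors. Under this isometry, the component of $\langle\omega,x\rangle^+$ in that space is $b_k|x|^{1-k}x^{\otimes k}$.

Differentiate in $L^2$ at $x_j$ in direction $y_j$. The component of $\mathbf 1_{\langle\omega,x_j\rangle>0}\langle\omega,y_j\rangle$ is then $b_kY_j$, where

$$
Y_j=\langle x_j,y_j\rangle x_j^{\otimes k}+\sum_{i=1}^kx_j^{\otimes(i-1)}\otimes y_j^\perp\otimes x_j^{\otimes(k-i)},\qquad y_j^\perp=y_j-\langle x_j,y_j\rangle x_j .
$$

The $k+1$ summands are orthogonal, so $|Y_j|\ge|y_j|$. For $j\ne l$, termwise estimation gives $|\langle Y_j,Y_l\rangle|\le(k+1)^2(2/3)^{k-2}|y_j||y_l|$. Choose an even $k=O(\log N)$ with $N(k+1)^2(2/3)^{k-2}\le\frac12$. Then the expectation is at least $b_k^2|\sum_jY_j|^2\ge\frac12b_k^2\sum_j|y_j|^2$. ∎

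**Theorem 5.1.** *Fix $\alpha>0$ and the Armijo parameters. There is $c>0$ such that, for every sufficiently large $N$, there are a problem and an initial iterate $w^0\ne w^*$ with the following properties. Conditions (A1a) and (A2)–(A4) hold with $\gamma=\frac14$, $\kappa=3$ and $\sigma_j\le j^{-\alpha}$, and the exact iteration satisfies*

$$
\|w^{\nu+1}-w^*\|_M\ge\frac{c}{(\log N)^{2\alpha+3}}\,\|w^\nu-w^*\|_M,\qquad0\le\nu<N .
$$

*Consequently, (4.3) is the exact order of the worst-case iteration count on this class.*

*Proof. Directions.* Let $m=\lceil1600\log(N+2)\rceil$. By Hoeffding's inequality and a union bound, there are $\xi_0,\dots,\xi_{N+1}\in\{\pm m^{-1/2}\}^m$ whose pairwise products have modulus at most $1/20$. The unit vectors $x_j=(\xi_j+\xi_{j+1})/|\xi_j+\xi_{j+1}|$, $0\le j\le N$, satisfy

$$
|\langle x_j,x_l\rangle|\le\tfrac23\quad(j\ne l),\qquad\langle x_j,x_{j+1}\rangle\ge\tfrac13 .
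$$

*Matrices.* Let $\varsigma=m^{-\alpha}/4$. Let $X\in\mathbb R^{2p\times m}$ have the rows $\pm\varsigma p^{-1/2}\omega_i^T$, where $\omega_1,\dots,\omega_p$ are independent standard Gaussian vectors. For $0\le j<N$, let $T_j$ be the coordinate projection onto the positive entries of $Xx_j$. By Lemma 5.1 and the law of large numbers, we can fix $p$ and a realization such that no entry of any $Xx_j$ vanishes and

$$
G:=\tfrac12X^TX\le2\varsigma^2I,\qquad\Big|\sum_jT_jXy_j\Big|^2\ge\varsigma^2\vartheta^2\sum_j|y_j|^2\quad\forall y_j\in\mathbb R^m .
$$

Since the rows come in opposite pairs, $X^TT_jX=G$ for all $j$.

Put $\varepsilon=\varsigma\vartheta/2\le1$. Define $W\in\mathbb R^{N\times2p}$ by

$$
W\sum_jT_jXy_j=\varepsilon\big(\langle x_{j+1},y_j\rangle\big)_{0\le j<N},
$$

and by $W=0$ on the orthogonal complement of these vectors. Then $\|W\|\le\frac12$, and the rows $W_l^T$ of $W$ satisfy

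$$
X^TT_jW_j=\varepsilon x_{j+1},\qquad X^TT_jW_l=0\quad(l\ne j). \tag{5.1}
$$

*The problem.* For a small $\mu\in(0,\frac12]$, set $\varrho_0=1$ and

$$
\tau_j=(1-\mu)\varepsilon\varrho_j\langle x_j,x_{j+1}\rangle,\qquad\varrho_{j+1}=\frac{\varepsilon\tau_j}{1-|T_jW_j|^2+\varepsilon^2}\ge\frac{\varepsilon^2}{12}\varrho_j .
$$

Take $K=[0,\infty)^{2p+N}$, $g=0$, $M=2I$ and

$$
A=\begin{pmatrix}I&-W^T\\-W&I\end{pmatrix},\qquad B=(-X^T,\ 0),\qquad C=I-G,\qquad f=\begin{pmatrix}0\\-\tau\end{pmatrix}.
$$

Then (A4) holds with $L=\frac32I$ and $\kappa=3$. Moreover, $\frac78I\le C\le I$ and $BA^{-1}B^T\le\frac12m^{-2\alpha}I$. This gives the matrix inequalities in (A2) and (A3), and $\sigma_j\le m^{-\alpha}\le j^{-\alpha}$. For large $N$ we have $\sigma_1\le\varepsilon_0$, so all steps are undamped by Lemmas 2.1 and 2.2.

The vector $u(w)=(v,s)$ and the residual are characterized by

$$
v=(Xw+W^Ts)^+,\qquad s=(Wv-\tau)^+,\qquad H(w)=X^Tv+Cw . \tag{5.2}
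$$

In particular, $w^*=0$.

*The iterates.* We claim that at $w=\varrho_jx_j$ the solution of (5.2) is

$$
v=T_j(Xw+s_jW_j),\qquad s_j=\frac{\mu\varepsilon\varrho_j\langle x_j,x_{j+1}\rangle}{1-|T_jW_j|^2}>0,\qquad s_l=0\quad(l\ne j).
$$

By (5.1), we have $(Wv)_j-\tau_j=s_j$, and $(Wv)_l=s_j\langle W_l,T_jW_j\rangle$ for $l\ne j$. As $\mu\to0$, the numbers $s_j$ tend to zero, while all $\varrho_l$ and $\tau_l$ have positive limits. Fix $\mu$ so small that, for every $j$, the vector $Xw+s_jW_j$ has the signs of $Xx_j$ and $(Wv)_l<\tau_l$ for $l\neq j$. This proves the claim.

The Newton step from $\varrho_jx_j$ solves the linear system belonging to this active set:

$$
v=T_j(Xw+s_jW_j),\qquad s_j=\langle W_j,v\rangle-\tau_j,\qquad X^Tv+Cw=0 .
$$

By (5.1) and $G+C=I$, the last equation reads $w=-\varepsilon s_jx_{j+1}$. The second then gives $s_j=-\tau_j/(1-|T_jW_j|^2+\varepsilon^2)$, that is, $w=\varrho_{j+1}x_{j+1}$.

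Starting from $w^0=x_0$, we thus obtain $w^\nu=\varrho_\nu x_\nu$ for $\nu\le N$. The asserted estimate follows from $\varepsilon^2\ge c(\log N)^{-2\alpha-3}$. For the last statement, take $N$ to be a sufficiently small multiple of the quotient in (4.3). The relative error then stays above $\mathrm{tol}$ for $N$ steps. ∎

**Remark.** The best exponent of $\log\nu$ in (4.2) lies between $\alpha/2$ and $2\alpha+3$, and we do not determine it. It affects only the constant in (4.3). The example is algebraic, and faster rates may hold for particular discretizations.

**5.2. The role of $\kappa$ and $n$.** Even a coupling of rank one does not ensure a uniform superlinear rate.

**Proposition 5.1.** *There is $\vartheta=\vartheta(\delta)\in(0,1)$ such that, for every $n$, some problem satisfying (A1a) and (A2)–(A4) with $m=1$, $\gamma=\frac12$, $\kappa=n+1$ and $\chi\le\sqrt2$ has exact iterates*

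$$
w^\nu-w^*=(-\vartheta)^\nu(w^0-w^*)\ne0,\qquad 0\le\nu\le n .
$$

*Proof.* Let $\vartheta=\varepsilon_0^2/4$. Put $y_j=(-\vartheta)^j$ for $j<n$ and $y_j=0$ for $j\ge n$. With $\mathbf 1=(1,\dots,1)^T$, take

$$
A=I+\mathbf 1\mathbf 1^T,\qquad B=-\varepsilon_0\mathbf 1^T,\qquad C=1,\qquad M=2,\qquad L=(n+1)I,\qquad g=0 .
$$

For $0\le i<n$, set $f_i=-y_i/2$ and constrain $u_i$ to lie between $0$ and $c_i=(y_i-y_{i+2})/4$.

At $w=y_j/\varepsilon_0$, let $u_i=c_i$ for $i\in\{j,j+2,\dots\}$ and $u_i=0$ otherwise. Then $\sum_iu_i=y_j/4$, and the multiplier is $\lambda_i=\frac34y_j-\frac12y_i-u_i$. It satisfies $c_i\lambda_i\ge0$ where $u_i=c_i$, and $c_i\lambda_i\le0$ where $u_i=0$. Hence $u=u(w)$. The case $j=n$ shows that $w^*=0$.

All indices are active, so $S(w)=1$, and the full Newton step leads to $-\varepsilon_0y_j/4=-\vartheta w$. It is accepted because $\sigma_1\le\varepsilon_0$. Start from $w^0=1/\varepsilon_0$. ∎

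Thus $c_1$ in (4.2) must depend on $\kappa$, and the factor $n$ in Theorem 4.2 is optimal.

## 6. Finite element applications

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded, connected, polyhedral Lipschitz domain. We use linear finite elements on conforming, shape-regular simplicial meshes. No acuteness condition and no quasi-uniformity is required. Denote the $L^2$ and $H^1$ norms by $\|\cdot\|_0$ and $\|\cdot\|_1$, the lumped nodal masses by $m_p$, and the diameter of an element $E$ by $h_E$. By scaling,

$$
\|v\|_0^2\simeq\sum_pm_pv_p^2,\qquad\|\nabla v\|_0^2\simeq\sum_Eh_E^{d-2}\sum_{p,p'\text{ vertices of }E}(v_p-v_{p'})^2 . \tag{6.1}
$$

Hence (A4) holds with mesh-independent $\kappa$ whenever $\|\cdot\|_A$ is uniformly equivalent to $\|\cdot\|_0$ or $\|\cdot\|_1$. Dirichlet nodes are identified with the index $0$, and vector-valued functions are treated componentwise.

We also use a consequence of Weyl's eigenvalue bound. If $v$ is $L^2$-orthogonal to the first $j$ Neumann eigenfunctions of the Laplacian, then

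$$
\|v\|_0\le c\,j^{-1/d}\|v\|_1 . \tag{6.2}
$$

**6.1. Optimal control.** In the problem of [6, Section 6.1], eliminating the unconstrained state changes neither $H$ nor $S$. Afterwards $C=A_{\mathcal S}D_{\mathcal S}^{-1}A_{\mathcal S}$, with the Dirichlet stiffness matrix $A_{\mathcal S}$ and the mass matrix $D_{\mathcal S}$. Poincaré's inequality gives $\|w\|_1\le c\|w\|_C$. For a fixed control cost of $L^2$ or $H^1$ type, we also have $\|B^Tw\|_{A^{-1}}\le c\|w\|_0$.

Thus $M$ can be taken as a fixed multiple of $C$, condition (A3) holds for every $w^0$, and (6.2) gives $\sigma_j\le cj^{-1/d}$. Theorem 4.1 applies globally with mesh-independent constants.

**6.2. Cahn–Hilliard problems.** For fixed $\varepsilon,\tau>0$, the spatial problems of [6, Section 6.2] have

$$
\|v\|_A^2=\varepsilon\Big(\|\nabla v\|_0^2+\big(\textstyle\int_\Omega v\big)^2\Big),\qquad B=-\operatorname{diag}(m_p),\qquad\langle Cw,w\rangle=\tau\|\nabla w\|_0^2 .
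$$

At temperature $T=0$ we take $K=[-1,1]^n$. For $T>0$ we take

$$
\varphi_p(s)=Tm_p\big((1+s)\log(1+s)+(1-s)\log(1-s)\big).
$$

Since $\varphi_p''(s)=2Tm_p/(1-s^2)$, condition (A1b) holds.

**Corollary 6.1.** *Let $(u^*,w^*)$ be a solution with $\|u^*\|_1\le R$ and $|\int_\Omega u^*|\le\bar m|\Omega|$, where $\bar m<1$. There are $h_0,\varrho,c>0$, depending only on $\Omega$, shape regularity and $\varepsilon,\tau,R,\bar m,\beta,\delta$, with the following property. If $\max_Eh_E\le h_0$, $T\in[0,1]$ and $\|w^0-w^*\|_1\le\varrho$, then the exact iterates satisfy*

$$
\|w^\nu-w^*\|_1\le\big(c(\log\nu)^{-1/d}\big)^\nu\|w^0-w^*\|_1\qquad\forall\nu\ge2 .
$$

*Proof.* Let $\|\cdot\|_M$ be a sufficiently large fixed multiple of $\|\cdot\|_1$. Then (A2) and (A4) hold. Apply (6.2) to both arguments in $|\langle Bv,w\rangle|\le c\|v\|_0\|w\|_0$. This gives $\sigma_{2j+1}\le cj^{-2/d}$, so we may take $\alpha=2/d$. It remains to verify (A3).

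For $\|w-w^*\|_M\le\varrho_1$ with a small fixed $\varrho_1$, the functions $u=u(w)$ are bounded in $H^1$, satisfy $|u|\le1$, and have means bounded away from $\pm1$. An $H^1$ function with values in $\{\pm1\}$ is constant. Rellich's theorem therefore provides a uniform bound $\int_\Omega(1-u^2)\ge2c_*>0$.

Let $v$ be the nodal interpolant of $1-u^2$. By (6.1), $\|v\|_1\le c$. The interpolation error is at most $ch_0^2\|\nabla u\|_0^2$ in $L^1$, so $\int_\Omega v\ge c_*$ for small $h_0$. If $T=0$, then $v\in V(u)$. If $T>0$, then $\sum_p\varphi_p''(u_p)v_p^2\le2|\Omega|$. In both cases the Cauchy–Schwarz and Poincaré inequalities give

$$
\langle S(w)x,x\rangle\ge c\Big(\sum_pm_px_pv_p\Big)^2+\tau\|\nabla x\|_0^2\ge\gamma\|x\|_M^2
$$

with a uniform $\gamma>0$.

Integration along rays and convexity show that $h(w)-h(w^*)\ge\gamma\varrho_1^2/2$ whenever $\|w-w^*\|_M\ge\varrho_1$. By (2.4), the level set of $w^0$ lies inside this ball if $\|w^0-w^*\|_M<\sqrt\gamma\varrho_1$. Theorem 4.1 now applies. ∎

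The proof uses only that $\|\cdot\|_A\simeq\|\cdot\|_1$ and $\langle Cw,w\rangle\simeq\|\nabla w\|_0^2$. It therefore also covers anisotropic coefficients, uniformly positive variable mobilities, and $H^1$-bounded positive semidefinite nonlocal terms in $A$. Such terms arise, for example, when the displacement is eliminated from models with homogeneous elasticity [5].

**Remark.** The restriction on $w^0$ is caused by the kernel of $C$. It disappears if $S_\nu$ is replaced by the usual shifted matrix $S_\nu+\mu_\nu M$, with $\mu_\nu=\min\{1,\|H(w^\nu)\|_{M^{-1}}\}$. To see this, fix $E_0=\min\{\gamma\varrho_1^2/4,\gamma^2/8\}$.

While $h(w^\nu)-h(w^*)>E_0$, convexity gives $\|H(w^\nu)\|_{M^{-1}}\ge E_0/\varrho_1$. By (2.4), we have $\rho^\nu\ge\beta\mu_\nu$, and $h$ decreases by at least $\frac12\delta\beta\mu_\nu\|H(w^\nu)\|_{M^{-1}}^2$. This phase thus ends after at most $1+c(h(w^0)-h(w^*))$ steps. Afterwards the shifted directions satisfy (2.2) with $\eta_\nu=\mu_\nu/\gamma\le\frac12$. These numbers decay geometrically by (2.3) and (2.4), so Theorem 4.1 applies from then on.
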